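# Existence of Optimal Solutions of Multifacility Location Problems via Graph Coverings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study unconstrained multifacility location problems in real Banach spaces, with distances measured by the norm, finitely many existing facilities and non-negative weights. To each space we assign the class of interaction graphs on which every minimax problem has an optimal solution, and we determine all classes that arise. They are exactly the classes closed under disjoint unions and under covering minors, a relation combining subdivisions with graph coverings. For minisum problems the answer is the same with closure under edge contraction added. Every such class is realized by a separable space. In particular, for every $m$ there is a space in which all problems with at most $m$ new facilities have optimal solutions, while one with $m+1$ has none. There are also spaces in which existence is guaranteed precisely up to a prescribed treewidth or, for minimax problems, a prescribed maximum degree.

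**Key words:** Multifacility Location Problems, Existence of Optimal Solutions, Chebyshev Centers, Graph Minors, Graph Coverings.

## 1 Introduction

In a multifacility location problem several new facilities are to be placed close to given facilities and to one another. A graph records which pairs of new facilities interact. The minimax problem minimizes the largest weighted distance (see [6, 8]), and the minisum problem minimizes the sum of the weighted distances. Wanka and Wilfer [17] developed a conjugate duality theory for the minimax problem in Fréchet spaces. They showed that there is no duality gap and that the dual problem always has an optimal solution. Their optimality conditions can be fulfilled exactly when the location problem has an optimal solution too, and in the Euclidean space they identify the optimal locations with Lagrange multipliers of the dual problem. This leaves open when optimal locations exist in infinite dimensions.

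For one new facility this question has a long history. Three points of a Banach space need not have a Chebyshev center or a median, and this happens in every nonreflexive space after renorming (see [4, 9, 11, 12, 15]). Veselý [16] studied the spaces in which all weighted single facility minimax problems are solvable. He proved that all single facility problems with a continuous, monotone and coercive objective are then solvable as well (see also [2]). For several new points, Bednov and Strelkova [3] proved that shortest networks exist in dual spaces and in $L_1$. They also gave a space in which they can fail to exist for every number $n\ge3$ of terminals. In that space the single facility problem is already unsolvable. We know of no earlier result deciding whether interaction between new facilities can itself destroy existence.

We show that it can, and we describe all the ways in which existence can depend on the interaction graph. Throughout, distances are measured by the norm, there are finitely many existing facilities, and there are no constraints. Solvability of all minimax problems on a graph $G$ passes to a graph $H$ whenever locations for $H$ can be obtained by averaging locations for $G$ in a certain combinatorial way. We then call $H$ a covering minor of $G$. Our main result is that, apart from forming disjoint unions, no other implication holds in all Banach spaces. For every non-empty family of graphs we construct a separable space in which all minimax problems on a connected graph are solvable if and only if that graph is a covering minor of a member of the family. For minisum problems there is exactly one further rule, the contraction of an edge.

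It follows that the hierarchy given by the number of new facilities is strict at every level. There are continuum many solvability classes for the minimax objective, but only countably many for the minisum objective. Moreover, Veselý's implication from minimax to minisum can fail on a fixed interaction graph.

We begin with the required notions from graph theory and the implications that hold in every space. Section 3 contains the construction and the main theorems, and Section 4 treats special classes of graphs.

## 2 Preliminaries

### 2.1 Elements of graph theory

All graphs are finite and simple and have at least one vertex. We write $|H|$ for the space obtained from a graph $H$ by regarding each edge as a segment of length one.

**Definition 2.1.** A graph $H$ is a *covering minor* of a graph $G$, written $H\preceq G$, if there are

- a map $\pi$ from a subset of $V(G)$ to $|H|$,
- for each $v\in V(H)$ a probability measure $\mu_v$ on $\pi^{-1}(v)$, and
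- for each $uv\in E(H)$ a probability measure $\nu_{uv}$ on the paths $j_0j_1\dots j_r$ of $G$ for which $\pi(j_0),\dots,\pi(j_r)$ run strictly monotonically along the segment $uv$ from $u$ to $v$,

such that under $\nu_{uv}$ the ends $j_0$ and $j_r$ have the distributions $\mu_u$ and $\mu_v$.

We denote the support of $\mu_v$ by $A_v$ and call the paths in the support of $\nu_{uv}$ the *$uv$-paths*. For each edge $uv$, every vertex of $A_u$ is an end of a $uv$-path. An edge of a $uv$-path is said to *lie over* $uv$. Its ends have distinct images, so it lies over no other edge of $H$.

**Remark 2.1.** If $G$ contains a subdivision of $H$, in particular if $H$ is a subgraph of $G$, then point masses show that $H\preceq G$. The relation also holds if $G$ *covers* $H$, that is, if there is a surjective homomorphism $G\to H$ which is bijective on every neighbourhood. In this case one takes the uniform measures on the fibres of the vertices and of the edges.

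Let $\widehat G$ be the graph $G$ with an additional vertex $0$ adjacent to all others. Let $d_j$, $j\in V(G)$, be the unit vectors of $\mathbb R^{V(G)}$ and put $d_0=0$. A *flow for* $f\in\mathbb R^{V(G)}$ is a family of numbers $\varphi_{ij}\ge0$, indexed by the oriented edges of $\widehat G$, with $f=\sum\varphi_{ij}(d_j-d_i)$. Positive edge lengths $\ell_{ij}=\ell_{ji}$ define the *flow norm*
$$\|f\|_\ell=\min\Big\{\sum\varphi_{ij}\ell_{ij}:\ \varphi\text{ is a flow for }f\Big\}.$$
This is the Arens–Eells or Lipschitz-free norm of the weighted graph (see [1, 10]).

### 2.2 Solvability classes of location problems

Let $X$ be a real Banach space and $G$ a graph. A problem on $G$ is given by a finite set $P\subseteq X$ of existing facilities and by real weights $w_{ij}\ge0$, $ij\in E(G)$, and $w_{jp}\ge0$, $j\in V(G)$, $p\in P$. A *link* $c$ is an edge $ij$ or a pair $(j,p)$ of positive weight $w_c$. For $x\in X^{V(G)}$ we put $\Delta_cx=x_i-x_j$ or $\Delta_cx=x_j-p$, respectively. The minimax and minisum problems are
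$$(P^M)\quad\inf_{x\in X^{V(G)}}\max_c\,w_c\|\Delta_cx\|,\qquad\qquad(P^S)\quad\inf_{x\in X^{V(G)}}\sum_cw_c\|\Delta_cx\|,$$
where an empty maximum is zero. The first is the problem of [17] without geometric constraints and with all gauges equal to the norm.

**Definition 2.2.** The *solvability class* $\mathcal S^M(X)$ consists of the graphs on which every problem $(P^M)$ in $X$ has an optimal solution. The class $\mathcal S^S(X)$ is defined likewise for $(P^S)$.

**Remark 2.2.** Consider the components of the graph formed by the edges of positive weight. A component linked to no existing facility can be placed at the origin, so bounded minimizing sequences exist. By weak\* compactness, both classes therefore contain all graphs when $X$ is a dual space. In every space the optimal value zero is attained, because the existing facilities linked to any one component must then coincide.

**Lemma 2.1.** *Both solvability classes are closed under disjoint unions and covering minors.*

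**Proof.** On a disjoint union one solves the parts separately. Now let $H\preceq G$ and let a problem on $H$ be given. For an edge $ij$ over $uv$, let $\lambda_{ij}>0$ be the distance between $\pi(i)$ and $\pi(j)$ on that segment, and let $\kappa_{ij}$ be the probability that a $uv$-path contains $ij$. The $\lambda_{ij}$ add up to one along each $uv$-path, hence
$$\sum_{ij\text{ over }uv}\kappa_{ij}\lambda_{ij}=1.\tag{1}$$
For $ij$ over $uv$ and $j\in A_v$ define
$$w_{ij}=w_{uv}/\lambda_{ij},\quad w_{jp}=w_{vp}\quad\text{for }(P^M),\qquad w_{ij}=\kappa_{ij}w_{uv},\quad w_{jp}=\mu_v(j)w_{vp}\quad\text{for }(P^S).$$
All other weights on $G$ are zero.

Given locations $x$ for $H$, extend them affinely to $|H|$ and put $x'_j=x(\pi(j))$ wherever $\pi$ is defined. Place the other facilities arbitrarily. By (1) the objective value is unchanged.

Conversely, given locations $x'$ for $G$, put $x_v=\sum_j\mu_v(j)x'_j$. Then
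$$\|x_v-p\|\le\sum_j\mu_v(j)\|x'_j-p\|,\qquad\|x_u-x_v\|\le\sum_{ij\text{ over }uv}\kappa_{ij}\|x'_i-x'_j\|,$$
and by (1) the objective value does not increase. So the two optimal values agree, and an optimal solution on $G$ gives one on $H$. $\square$

The first part of the next lemma is the majority argument of Witzgall [18]. The second adapts Veselý's reduction to weighted minimax problems [16].

**Lemma 2.2.** *(a) The class $\mathcal S^S(X)$ is closed under edge contraction.*

*(b) If all minors of $G$ belong to $\mathcal S^M(X)$, then $G\in\mathcal S^S(X)$.*

**Proof.** (a) Let $G\in\mathcal S^S(X)$ and consider a minisum problem on $G/ij$. Assign the weight of each edge to one of its preimages in $G$, and assign the existing facilities of the merged vertex to $i$. Give $ij$ a weight equal to the sum of all other weights at $j$. By the triangle inequality, moving $x_j$ to $x_i$ never increases the objective. Hence the problem on $G$ has an optimal solution with $x_i=x_j$, and this solves the problem on $G/ij$.

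(b) Take a minimizing sequence $x^\alpha$ of $(P^S)$ for which all limits $r_c=\lim_\alpha\|\Delta_cx^\alpha\|$ exist. Delete the edges of weight zero and contract those with $r_c=0$. If a resulting vertex has a link $c=(j,p)$ with $r_c=0$, then its locations converge to $p$. We fix it at $p$ and regard it as an existing facility. Links with both ends fixed have length $r_c$.

Give each link with $r_c>0$ that has an end which is not fixed the weight $1/r_c$, keeping the largest weight among parallel links. If any vertices remain, this defines a minimax problem on a minor of $G$. Choosing one representative of each contracted vertex in $x^\alpha$ shows that its optimal value is at most one. An optimal solution yields $x\in X^{V(G)}$ with $\|\Delta_cx\|\le r_c$ for all $c$, and this $x$ solves $(P^S)$. $\square$

## 3 Banach spaces with a prescribed solvability class

In this section we prove that the closure properties above are the only ones. As in the classical examples with one facility, part of a minimizing sequence will escape to infinity in an $\ell_1$-sum. We add finite-dimensional blocks that can take up the escaping part for the desired graphs, and for no others.

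Fix $n\ge1$ and let
$$U=\Big\{a=(a^0,\dots,a^n)\in\mathbb R^{n+1}:\ \sum_va^v=0\Big\},\qquad|a|=\frac12\sum_v|a^v|.$$
Let $e_v\in U$ be the $v$-th unit vector minus the $0$-th one. Thus $e_0=0$, and $e_1,\dots,e_n$ form a basis of $U$. For distinct $u,v\in\{0,\dots,n\}$ put $\xi_{uv}(a)=(a^u-a^v)/2$. Then $\xi_{uv}(e_u-e_v)=|e_u-e_v|=1$ and
$$\xi_{uv}(a)\le|a|,\quad\text{with equality if and only if }a\in\mathbb R_+(e_u-e_v).\tag{2}$$

A *block* is determined by a graph $G$ with $m$ vertices, a map $g:V(G)\to U$ and a number $\delta\in(0,1]$. Put $g_0=0$ and $qf=\sum_jf(j)g_j$ for $f\in\mathbb R^{V(G)}$. On the edges of $\widehat G$ let
$$\ell_{ij}=\begin{cases}|g_i-g_j|,&\text{if }g_i\ne g_j,\\ \delta,&\text{otherwise.}\end{cases}$$
For $v=1,\dots,n$ let $Z_v=\{j\in V(\widehat G):g_j\in\mathbb Re_v\}$, which contains $0$, and let
$$\ell^v_{ij}=\begin{cases}\ell_{ij},&\text{if both ends of }ij\text{ lie in }Z_v,\\ \ell_{ij}-m\eta,&\text{if exactly one end lies in }Z_v,\\ \ell_{ij}+\eta,&\text{if neither end lies in }Z_v.\end{cases}$$
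Here $\eta>0$ is so small that
$$(m+1)\eta\le\delta\min_{ij}\ell_{ij}\tag{3}$$
and that, for every $v$,
$$\ell^v_{ij}>|\xi_{v0}(g_i-g_j)|\quad\text{unless }i,j\in Z_v.\tag{4}$$
This is possible by (2), since $g_i-g_j\notin\mathbb Re_v$ when exactly one end lies in $Z_v$.

Write $\|\cdot\|_0$ and $\|\cdot\|_v$ for the flow norms of $\ell$ and $\ell^v$. We have $|qf|\le\|f\|_0$, and (3) gives $\|f\|_v\le(1+\delta)\|f\|_0$. Let $Y=\mathbb R^n\times\mathbb R^{V(G)}$ with the norm $\|(t,f)\|_Y=\max\{\|t\|_\infty,\|f\|_0\}$. For $a\in U$, $y=(t,f)\in Y$ and $\sigma\ge0$ define
$$N(a,y,\sigma)=\max\Big\{\|f\|_0+2|a-qf|+\sigma,\ \ \max_{1\le v\le n}\frac{|t^v|+\|f\|_v+2|a-qf|+\sigma}{1+\delta}\Big\}.\tag{5}$$
The function $N$ is continuous, sublinear, even in $(a,y)$ and increasing in $\sigma$. Moreover,
$$\max\{\sigma,\tfrac12\|y\|_Y\}\le N(a,y,\sigma)\le\sigma+2|a|+4\|y\|_Y.\tag{6}$$

The variable $\sigma$ will measure the mass lying beyond the block. The first lemma says that mass arranged according to $g$ can be moved into the block.

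**Lemma 3.1.** *Let $\theta>0$ and $y_j\in Y$, $j\in V(G)$. There are $\bar y_j\in Y$ such that, for all $a\in U$, $y\in Y$ and $\sigma\ge0$,*
$$N(a-\theta g_j,\ y-\bar y_j,\ \sigma)\le N(a,\ y,\ \sigma+\theta\ell_{j0}),\qquad j\in V(G),$$
$$N\big(a-\theta(g_i-g_j),\ (y_i-\bar y_i)-(y_j-\bar y_j),\ \sigma\big)\le N(a,\ y_i-y_j,\ \sigma+\theta\ell_{ij}),\qquad ij\in E(G).$$

**Proof.** Write $y_j=(t_j,f_j)$. Put $\rho_j^v=0$ for $j\in Z_v$ and
$$\rho_j^v=\eta\cdot\#\{i\in V(G):t_i^v<t_j^v\}\qquad\text{for }j\notin Z_v.$$
Set $\bar y_j=\theta(\rho_j,d_j)$. Each inequality belongs to an edge $ij$ of $\widehat G$. Let $(t,f)$ be the second argument on its right-hand side. On the left-hand side, $(a,t,f)$ has been decreased by $\theta(g_i-g_j,\ \rho_i-\rho_j,\ d_i-d_j)$. This leaves $a-qf$ unchanged. Since $\|d_i-d_j\|_0\le\ell_{ij}$, the first term of (5) satisfies the required bound.

Now fix $v$ and put $\rho=\rho_i^v-\rho_j^v$, so that $|\rho|\le m\eta$. If at least one end of the edge lies in $Z_v$, then $|\rho|+\ell^v_{ij}\le\ell_{ij}$. The triangle inequality then gives the bound for the $v$-th term.

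If neither end lies in $Z_v$, then $ij\in E(G)$ and $t^v=t_i^v-t_j^v$. So $\rho$ has the same sign as $t^v$, and $|\rho|\ge\eta$ if $t^v\neq0$. When $|t^v|\ge\theta m\eta$, we obtain $|t^v-\theta\rho|\le|t^v|-\theta\eta$, which compensates for $\ell^v_{ij}=\ell_{ij}+\eta$. When $|t^v|<\theta m\eta$, we have $|t^v-\theta\rho|\le\theta m\eta$, and (3) yields
$$|t^v-\theta\rho|+\|f-\theta(d_i-d_j)\|_v\le\|f\|_v+\theta\big(\ell_{ij}+(m+1)\eta\big)\le(1+\delta)\big(\|f\|_0+\theta\ell_{ij}\big).$$
In this case the $v$-th term on the left is at most the first term on the right. $\square$

The second lemma recovers a covering minor from a block. We write $\mathbf 1=(1,\dots,1)\in\mathbb R^n$.

**Lemma 3.2.** *Let $H$ be a connected graph with vertex set $\{1,\dots,n\}$ and let $\theta\in(0,1]$. Suppose that $y_1,\dots,y_n\in Y$ satisfy*
$$N\big(\theta e_v,\ y_v\pm(\delta\mathbf 1,0),\ 1-\theta\big)\le1,\qquad N\big(\theta(e_u-e_v),\ y_u-y_v,\ 1-\theta\big)\le1$$
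*for all $v\in V(H)$, both signs and all $uv\in E(H)$. Then $H\preceq G$.*

**Proof.** The claim is trivial for $n=1$, so let $n\ge2$. Write $y_v=(t_v,f_v)$. One of the numbers $|t_v^v\pm\delta|$ is at least $\delta$. Therefore
$$\|f_v\|_v+2|\theta e_v-qf_v|\le\theta\le\xi_{v0}(qf_v)+|\theta e_v-qf_v|.$$
On the other hand, an optimal flow $\varphi$ for $\|f_v\|_v$ satisfies, by (2) and (4),
$$\xi_{v0}(qf_v)=\sum\varphi_{ij}\,\xi_{v0}(g_j-g_i)\le\sum\varphi_{ij}\ell^v_{ij}=\|f_v\|_v.$$
It follows that $qf_v=\theta e_v$ and that the last inequality is an equality. By (4) the flow uses only edges within $Z_v$. Hence $f_v$ vanishes outside $Z_v$.

For $uv\in E(H)$ we have $\|f_u-f_v\|_0\le\theta=\xi_{uv}(q(f_u-f_v))$. By (2) and the definition of $\ell$, an optimal flow $\varphi^{uv}$ for $\|f_u-f_v\|_0$ uses only oriented edges $(i,j)$ for which $g_j-g_i$ is a strictly positive multiple of $e_u-e_v$.

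Since $qf_1\ne0$, there is a $\tau\ne0$ such that $f_1$ does not vanish identically on $g^{-1}(\tau e_1)$. Put $F_v=g^{-1}(\tau e_v)$ for all $v$. For $uv\in E(H)$ consider the line through $\tau e_u$ and $\tau e_v$. It misses the origin, and it meets $\mathbb Re_u$ and $\mathbb Re_v$ only in these two points. If $g$ maps one end of an edge used by $\varphi^{uv}$ to this line, then it maps both ends to it.

Restrict $\varphi^{uv}$ to the vertices mapped to the line. The restricted flow lies in $G$. Its net inflow equals $f_u$ on $F_u$, equals $-f_v$ on $F_v$, and is zero elsewhere. It is acyclic, so it is a positive combination of directed paths from vertices of negative net inflow to vertices of positive net inflow. The map $g$ is strictly monotone along these paths. Thus they all run from $F_v$ to $F_u$ if $\tau>0$, and from $F_u$ to $F_v$ if $\tau<0$.

Consequently $\mu_v=\operatorname{sgn}(\tau)f_v|_{F_v}$ is non-negative, and $\mu_v(j)$ is the total weight of the paths having $j$ as an end. The same holds for $u$, so $\mu_u$ and $\mu_v$ have equal mass. As $H$ is connected and $\mu_1\neq0$, all the $\mu_v$ have the same positive mass. Divide them and the path weights by this mass. Finally, identify $|H|$ with the union of the segments $[e_u,e_v]$, $uv\in E(H)$, and put $\pi(j)=g_j/\tau$ whenever this point lies in $|H|$. These data satisfy Definition 2.1. $\square$

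We now assemble the blocks. Let $\mathcal F$ be a non-empty family of graphs. Up to isomorphism there are countably many pairs $(G,g)$ in which $G\in\mathcal F$ and $g:V(G)\to U$ has rational coordinates. List them in a sequence in which each occurs infinitely often. Let $Y_k$ and $N_k$ belong to the block given by the $k$-th pair and $\delta_k=1/k$.

We consider families
$$x=\big(h_0,h_1,h_2,h_3,(a_k,b_k,y_k)_{k\ge1}\big),\qquad h_i,a_k,b_k\in U,\quad y_k\in Y_k,$$
and write $h_i(x)$, $a_k(x)$ and so on for their coordinates. Define
$$\sigma_k(x)=\sum_{l>k}\big(|a_l|+|b_l|\big),\qquad L(x)=\sum_{i=0}^3|h_i|+\sigma_0(x).$$
Whenever $L(x)<\infty$, put
$$\Lambda x=\frac14\sum_{i=0}^3h_i+\sum_{k\ge1}\Big(a_k+\frac{k}{k+1}\,b_k\Big),\qquad M_k(x,\sigma)=N_k\big(a_k,y_k,\sigma_k(x)+\sigma\big).$$
Note that $|\Lambda x|\le L(x)$. Let $W$ be the space of all $x$ with $L(x)<\infty$ and $\|y_k\|_{Y_k}\to0$, normed by
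$$\|x\|=\max\Big\{\frac15L(x),\ \sup_{k\ge1}M_k(x,0)\Big\}.$$
Suprema of tail sums are familiar from renormings of $\ell_1$ (see [7]). By (6) our norm is equivalent to $L(x)+\sup_k\|y_k\|_{Y_k}$. Hence $W$ is a separable Banach space, and so is
$$X_n=\{x\in W:\Lambda x=0\}.$$

**Theorem 3.1.** (existence) *Every $G\in\mathcal F$ belongs to $\mathcal S^M(X_n)$.*

**Proof.** Consider a problem $(P^M)$ on $G$. By Remark 2.2 we may assume that its optimal value $\lambda$ is positive. Put $r_c=\lambda/w_c>0$. We must find $x\in X_n^{V(G)}$ with $\|\Delta_cx\|\le r_c$ for all links $c$.

*Step 1: passage to a limit.* Take a bounded minimizing sequence $x^\alpha$. After passing to a subsequence, each $x_j^\alpha$ converges coordinatewise to a family $z_j$ with $L(z_j)<\infty$. This limit need not lie in $W$. Put
$$g_j=\Lambda z_j,\qquad g_0=0,\qquad\gamma_c=|\Lambda\Delta_cz|.$$
We associate with a link $(j,p)$ the edge $j0$ of $\widehat G$. Since $\Lambda p=0$, every link $c$ with associated edge $ij$ satisfies $\gamma_c=|g_i-g_j|$.

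Let $R_K$ set the coordinates $(a_k,b_k,y_k)$ with $k>K$ to zero. From $\Lambda\Delta_cx^\alpha=0$ we get $\sigma_K(\Delta_cx^\alpha)\ge|\Lambda R_K\Delta_cx^\alpha|$. Hence, for $K>k\ge0$,
$$\liminf_\alpha\sigma_k(\Delta_cx^\alpha)\ge\sigma_k(R_K\Delta_cz)+|\Lambda R_K\Delta_cz|.$$
As $K\to\infty$, the right-hand side tends to $\sigma_k(\Delta_cz)+\gamma_c$. Together with $\limsup_\alpha\|\Delta_cx^\alpha\|\le r_c$, this gives
$$L(\Delta_cz)+\gamma_c\le5r_c,\qquad M_k(\Delta_cz,\gamma_c)\le r_c\quad(k\ge1).\tag{7}$$

*Step 2: return to $W$.* By (6) and (7), $\gamma_c\le r_c$. Call $c$ *critical* if $\gamma_c=r_c$. For a critical link, (5) and (7) show that $y_k(\Delta_cz)=(t,0)$ with $\|t\|_\infty\le\delta_kr_c$. In particular, $\|y_k(\Delta_cz)\|_{Y_k}\to0$.

Consider the spanning subgraph of $\widehat G$ formed by the edges of the critical links. If $j$ lies in the component of $0$, then $\|y_k(z_j)\|_{Y_k}\to0$, because the existing facilities lie in $W$. In this case put $z'_j=z_j$. In every other component choose a vertex $j^*$, and obtain $z'_j$ from $z_j$ by replacing each $y_k(z_j)$ with $y_k(z_j)-y_k(z_{j^*})$.

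All $z'_j$ lie in $W$, and $\Delta_cz'=\Delta_cz$ for critical $c$. For the other links, (6) gives $M_k(\Delta_cz',\gamma_c+\delta_k)\to\gamma_c<r_c$. Choose $K$ so that these quantities are at most $r_c$ for all $k>K$. Replace $y_k(z_j)$ by $y_k(z'_j)$ for $k>K$ only, and call the result $z_j$ again. Now $z_j\in W$, the vectors $g_j$ are unchanged, and (7) still holds. Links with $\gamma_c=0$ are not critical, so in addition
$$M_k(\Delta_cz,\delta_k)\le r_c\qquad\text{if }\gamma_c=0\text{ and }k>K.\tag{8}$$

*Step 3: return to $X_n$.* Consider the maps $g':V(G)\to U$, extended by $g'_0=0$, for which every coordinate of every difference $g'_i-g'_j$ has the same sign ($+$, $-$ or $0$) as for $g$. They form a relatively open subset of a linear subspace defined over $\mathbb Q$. Hence $g=\sum_s\theta_sg^s$ is a finite convex combination, with $\theta_s>0$, of rational maps of this kind. For a link $c$ with edge $ij$, the agreement of signs gives
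$$\gamma_c=\sum_s\gamma_c^s,\qquad\text{where }\gamma_c^s=\theta_s|g_i^s-g_j^s|,$$
and $\gamma_c^s>0$ if and only if $\gamma_c>0$.

Choose distinct indices $k_s>K$ such that block $k_s$ belongs to the pair $(G,g^s)$. In this block apply Lemma 3.1 to $\theta_s$ and the vectors $y_{k_s}(z_j)$, obtaining $\bar y_j^s$. Define $x_j$ by subtracting $(\theta_sg_j^s,0,\bar y_j^s)$ from the coordinates $(a_{k_s},b_{k_s},y_{k_s})$ of $z_j$, for every $s$. Then $\Lambda x_j=0$, so $x_j\in X_n$. For every link,
$$L(\Delta_cx)\le L(\Delta_cz)+\gamma_c\le5r_c,\qquad\sigma_k(\Delta_cx)\le\sigma_k(\Delta_cz)+\sum_{s:\,k_s>k}\gamma_c^s.$$
If $k$ is none of the $k_s$, it follows that $M_k(\Delta_cx,0)\le M_k(\Delta_cz,\gamma_c)\le r_c$. If $k=k_s$, Lemma 3.1 gives, with the lengths $\ell$ of that block,
$$M_k(\Delta_cx,0)\le M_k\Big(\Delta_cz,\ \theta_s\ell_{ij}+\sum_{s':\,k_{s'}>k}\gamma_c^{s'}\Big).$$
For $\gamma_c>0$ we have $\theta_s\ell_{ij}=\gamma_c^s$, so the last argument is at most $\gamma_c$ and (7) applies. For $\gamma_c=0$ that argument equals $\theta_s\delta_k\le\delta_k$ and (8) applies. Thus $\|\Delta_cx\|\le r_c$ for all $c$. $\square$

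**Theorem 3.2.** (non-existence) *Let $H$ be a connected graph with $n$ vertices which is not a covering minor of any member of $\mathcal F$. Then there are a minimax problem and a minisum problem on $H$ in $X_n$ without optimal solutions. In both, each new facility is linked to three existing facilities. In the minimax problem all links have weight one.*

**Proof.** Let $V(H)=\{1,\dots,n\}$. For $v\in V(H)$ and $i=1,2,3$ let $p_{vi}\in X_n$ have the coordinates
$$h_0=-4e_v,\qquad h_i=4e_v,\qquad y_k=\big((i-2)\delta_k\mathbf 1,\,0\big)\quad(k\ge1),$$
all others being zero. The links are the edges of $H$ and the pairs $(v,p_{vi})$. In the minisum problem the edges have weight $1$ and the pairs have weight $n$.

Place facility $v$ at the point of $X_n$ whose only non-zero coordinates are $h_0=-4e_v$ and $b_K=(1+1/K)e_v$. Then every link has length at most $1+1/K$. So the two optimal values are at most $1$ and $3n^2+|E(H)|$, respectively.

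Now let $x_1,\dots,x_n\in X_n$ be arbitrary. Obtain $\tilde x_v$ from $x_v$ by adding $4e_v$ to the coordinate $h_0$, so that $\Lambda\tilde x_v=e_v$. Put
$$D_v=\frac13\sum_{i=1}^3L(x_v-p_{vi})-5.$$
We have $L(x_v-p_{vi})\ge4+L(\tilde x_v)-2|h_i(\tilde x_v)|$. Averaging over $i$ and estimating $1=|\Lambda\tilde x_v|$ by the triangle inequality, we obtain
$$D_v\ge\frac34|h_0(\tilde x_v)|+\frac1{12}\sum_{i=1}^3|h_i(\tilde x_v)|+\sum_{k\ge1}\frac{|b_k(\tilde x_v)|}{k+1}\ge0.\tag{9}$$
For $uv\in E(H)$ we have $L(\tilde x_u-\tilde x_v)\ge|e_u-e_v|=1$, and therefore
$$L(x_u-x_v)\ge5-2|h_0(\tilde x_u-\tilde x_v)|\ge5-\tfrac83(D_u+D_v).$$
Since the degrees in $H$ are at most $n-1$, the two objectives are at least
$$1+\frac15\max_vD_v\qquad\text{and}\qquad3n^2+|E(H)|+\frac{n+8}{15}\sum_vD_v,$$
respectively. The optimal values are thus $1$ and $3n^2+|E(H)|$.

Suppose that $x$ is optimal for one of the problems. Then all $D_v$ vanish. By (9), so do all coordinates $h_i$ and $b_k$ of each $\tilde x_v$. Hence $\sum_ka_k(x_v)=e_v$ and
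$$L(x_v-p_{vi})=4+\sum_k|a_k(x_v)|\ge5,\qquad L(x_u-x_v)=4+\sum_k|a_k(x_u-x_v)|\ge5.$$
Every link has length at least one, so by optimality every link has length exactly one. Both sums therefore equal one.

By (2), $a_k(x_v)=\theta_k^ve_v$ with $\theta_k^v\ge0$ and $\sum_k\theta_k^v=1$. Likewise $\theta_k^ue_u-\theta_k^ve_v\in\mathbb R_+(e_u-e_v)$ for $uv\in E(H)$, which means $\theta_k^u=\theta_k^v$. As $H$ is connected, $\theta_k=\theta_k^v$ does not depend on $v$.

Let $k$ be the first index with $\theta_k>0$. Then $\sigma_k(\Delta_cx)=1-\theta_k$ for every link. The inequalities $M_k(\Delta_cx,0)\le1$ now contain the hypotheses of Lemma 3.2 for block $k$. So $H$ is a covering minor of the graph of this block, a contradiction. $\square$

It remains to combine the spaces $X_n$.

**Theorem 3.3.** (realization) *For every non-empty family $\mathcal F$ of graphs there is a separable Banach space $X$ such that, for every graph $H$,*

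*(a) $H\in\mathcal S^M(X)$ if and only if every component of $H$ is a covering minor of a member of $\mathcal F$;*

*(b) $H\in\mathcal S^S(X)$ if and only if all minors of $H$ belong to $\mathcal S^M(X)$.*

**Proof.** Let $X$ be the $c_0$-sum of the spaces $X_n$, $n\ge1$. For one facility, solvability in $c_0$-sums is treated in [16]. Consider a minimax problem in $X$ on $G\in\mathcal F$ with optimal value $\lambda>0$. Its projection to each $X_n$ has optimal value at most $\lambda$. For all large $n$, placing every facility at the origin of $X_n$ gives an objective value of at most $\lambda$. For the finitely many other $n$ we use Theorem 3.1. Together these locations form an optimal solution in $X$. Thus $\mathcal F\subseteq\mathcal S^M(X)$, and Lemma 2.1 gives the "if" part of (a).

Each $X_n$ is the range of a norm-one projection of $X$. So the problems of Theorem 3.2 have the same optimal values in $X$ and no optimal solutions there. Both classes are closed under subgraphs, so a graph violating the condition in (a) belongs to neither of them. This proves (a) and the inclusion $\mathcal S^S(X)\subseteq\mathcal S^M(X)$.

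By Lemmas 2.1 and 2.2(a), $\mathcal S^S(X)$ is closed under minors, which gives the "only if" part of (b). The "if" part is Lemma 2.2(b). $\square$

**Theorem 3.4.** (characterization of the solvability classes) *Let $\mathcal G$ be a class of graphs.*

*(a) There is a Banach space $X$ with $\mathcal S^M(X)=\mathcal G$ if and only if $\mathcal G$ is closed under disjoint unions and covering minors.*

*(b) There is a Banach space $X$ with $\mathcal S^S(X)=\mathcal G$ if and only if $\mathcal G$ is closed under disjoint unions, covering minors and edge contraction.*

*In both cases $X$ can be chosen separable.*

**Proof.** The conditions are necessary by Lemmas 2.1 and 2.2(a). For non-empty $\mathcal G$, sufficiency follows from Theorem 3.3 with $\mathcal F=\mathcal G$. The empty class is realized by the known renormings of a separable nonreflexive space in which a finite set has no Chebyshev center [12] or no median [11, 15]. $\square$

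**Remark 3.1.** Taking $\mathcal F=\{G\}$ gives an analytic description of Definition 2.1. A connected graph $H$ is a covering minor of $G$ if and only if $G\in\mathcal S^M(X)$ implies $H\in\mathcal S^M(X)$ for every Banach space $X$.

**Remark 3.2.** By [17, Theorem 3.4], the conjugate dual of the minimax problem in Theorem 3.2 has an optimal solution. By (9), a single new facility with its three existing facilities already has optimal value one. Extending an optimal dual solution of this subproblem by zero gives an optimal dual solution of the whole problem. All its dual vectors on the edges of $H$ vanish, although these edges are what prevents the existence of optimal locations.

## 4 Location problems with special interaction graphs

To apply Theorem 3.4 we need graph parameters that do not increase when passing to covering minors. We use the following theorem of Seymour and Thomas [14]. If $H$ has treewidth at least $k$, then one can assign to each set $B$ of at most $k$ vertices a component $\beta(B)$ of $H-B$, in such a way that $\beta(B')\subseteq\beta(B)$ whenever $B\subseteq B'$. For treewidth in connection with ordinary graph coverings, see [5].

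**Lemma 4.1.** *If $H\preceq G$, then the order of the largest component, the maximum degree and the treewidth of $H$ do not exceed those of $G$.*

**Proof.** Let $j\in A_u$. By concatenating paths over the edges of $H$, we can reach from $j$ a vertex of $A_v$ for every $v$ in the component of $u$. The sets $A_v$ are disjoint, so the first claim follows. Paths over different edges at $u$ leave $j$ along different edges, which proves the second claim.

Now suppose that $H$ has treewidth at least $k$, while $G$ has a rooted tree decomposition whose bags $B_t$ have at most $k$ vertices. Let $\hat\pi(j)=\pi(j)$ if this is a vertex of $H$. Otherwise let $\hat\pi(j)$ be a fixed end of the edge containing $\pi(j)$. For $B\subseteq V(G)$ with at most $k$ vertices, put
$$H_B=\beta\big(\hat\pi(B\cap\operatorname{dom}\pi)\big),\qquad C(B)=\bigcup_{v\in V(H_B)}A_v.$$
The set $C(B)$ is non-empty and disjoint from $B$, and it shrinks as $B$ grows. No path over an edge of $H_B$ meets $B$. So every vertex of $C(B)$ is joined in $G-B$ to each set $A_v$, $v\in V(H_B)$.

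Call a node $t$ *good* if some $j\in C(B_t)$ occurs only in bags strictly below $t$. The root is good. Let $t$ be good, with such a vertex $j$. Let $t'$ be the child in whose subtree $j$ occurs, and put $B=B_t\cap B_{t'}$. Then $j\in C(B)$ and $H_{B_{t'}}\subseteq H_B$. Hence $j$ is joined in $G-B$ to some $j'\in C(B_{t'})$.

By the separation property of tree decompositions, $j'$ occurs only in the subtree of $t'$. Since $j'\notin B_{t'}$, the node $t'$ is good. Thus every good node has a good child, which is impossible in a finite tree. $\square$

Contraction increases neither the order of the largest component nor the treewidth. Theorems 3.2 and 3.3 therefore give the following statement.

**Corollary 4.1.** *Let $m\ge1$ and $k\ge0$. Each of the following holds in some separable Banach space $X$.*

*(a) All minimax and minisum problems with at most $m$ new facilities have optimal solutions. For each of the two objectives, some problem with $m+1$ new and $3(m+1)$ existing facilities has none.*

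*(b) Both $\mathcal S^M(X)$ and $\mathcal S^S(X)$ consist exactly of the graphs of treewidth at most $k$.*

*(c) $\mathcal S^M(X)$ consists exactly of the graphs of maximum degree at most $k$.*

The contraction rule makes a large difference between the two objectives.

**Corollary 4.2.** *Every class $\mathcal S^S(X)$ is described by finitely many excluded minors, so there are only countably many such classes. There are continuum many classes $\mathcal S^M(X)$.*

**Proof.** The classes $\mathcal S^S(X)$ are closed under minors. By the theorem of Robertson and Seymour [13], every minor-closed class is described by finitely many excluded minors.

For a prime $p\ge5$ let $T_p$ be a cycle of length $p$ in which every edge is completed to a triangle by a new vertex of degree two. We claim that $T_p\preceq T_{p'}$ implies $p=p'$. Theorem 3.3 then yields different classes for different non-empty sets of such primes.

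Let $u$ be a cycle vertex of $T_p$ and $j\in A_u$. Then $j$ is a cycle vertex of $T_{p'}$, and its four edges lie over the four edges at $u$. Consider a triangle $jj's$ in which $s$ has degree two. Suppose that $jj'$ lies over $uv$ and $js$ over $uv'$, where $v\ne v'$.

If $\pi(s)\ne v'$, then a $uv'$-path through $js$ continues to $j'$. The point $\pi(j')\ne u$ would then lie on both $uv$ and $uv'$, which is impossible. Hence $s\in A_{v'}$. So $v'$ has degree two, and $sj'$ lies over its other edge $v'u'$, where $u'$ is a cycle neighbour of $u$. The point $\pi(j')$ lies on both $uv$ and $v'u'$. Therefore $v=u'$ and $j'\in A_{u'}$.

The two cycle edges at $j$ thus lie over the two cycle edges at $u$, and the argument can be repeated at $j'$. It follows that the cycle of length $p'$ covers the cycle of length $p$. So $p$ divides $p'$. $\square$

**Example 4.1.** Apply Theorem 3.3 to the graphs of maximum degree at most three. Let $G$ be the tree with six vertices of which two have degree three. Every minimax problem on $G$ has an optimal solution. Contracting the middle edge of $G$ produces a vertex of degree four, so some minisum problem on $G$ has none. Hence Veselý's implication from minimax to minisum does not extend to a fixed interaction graph.

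**Example 4.2.** Identifying antipodal vertices shows that the graph of the icosahedron covers the complete graph $K_6$. Suppose that, in some Banach space, all minimax problems on this one planar graph have optimal solutions. Then so do all minimax problems with at most six new facilities, and the same implication holds for minisum problems. The planar graphs are therefore not a solvability class of any Banach space, although they are closed under minors and disjoint unions.

**Geometrical interpretation.**

In [17] the dual vectors are viewed as forces acting along the links. In the same picture, a link is a string of length $r_c$. A network of strings on $H$ can be imitated on $G$ by splitting each facility into weighted copies and each string into a bundle of subdivided strands. The centers of gravity of the copies then satisfy the original length constraints. This is the content of Definition 2.1. In the spaces of Section 3, the network of Theorem 3.2 fits if all its strings are lengthened by an arbitrarily small amount. An exact fit forces part of it into a single block, where the taut strands form such a bundle structure. So an optimal solution can exist only if $H$ is a covering minor of the graph of some block.
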